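# On the quadratic convergence of inexact Newton-like methods for nondifferentiable Urysohn equations with almost every right-hand side

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J15, 47J25, 45G10, 28C20

**Keywords:** Nondifferentiable operator; Inexact Newton-like method; Urysohn integral equation; Prevalence; Occupation measure

## Abstract

We study the Urysohn equation $x(s)+\int\kappa(s,t,x(t))\,d\nu(t)=y(s)$ for continuous functions on a compact metric space with a nonatomic probability measure $\nu$. For an arbitrary continuous kernel and almost every $y$, in the sense of prevalence, we prove that all solutions are isolated and that a derivative-free Newton-like method, preceded by one Picard step, converges locally and R-quadratically to each of them. The reason is that the operator becomes smooth on an affine subspace containing the solutions and the iterates.

Finitely many parameters already have this smoothing effect. Let the kernel be compactly supported and Hölder continuous of order $\alpha\in[0,1]$ in its last variable. For $k\ge2$ there are functions $\phi_1,\dots,\phi_k$ such that, for every $y$ and Lebesgue almost every $\tau\in\mathbb R^k$, the right-hand side $y+\sum\tau_i\phi_i$ yields every order of smoothness below $\alpha+(k-1)/2$. This exponent cannot be increased in general. Six parameters therefore give local quadratic convergence at nondegenerate solutions, and four suffice for Lipschitz kernels. Inexact linear solves are allowed under a quadratic residual control in a stronger norm.

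## 1. Introduction

In this paper $(\Omega,d_0)$ is a compact metric space, $\nu$ is a nonatomic Borel probability measure on $\Omega$, and $X=C(\Omega)$ carries the maximum norm $\|\cdot\|_\infty$. Real numbers are identified with constant functions, $B(E)$ denotes the bounded linear operators on a Banach space $E$, and $\mathbb N_0=\mathbb N\cup\{0\}$. The constant $C$ may change from line to line. If $l\in\mathbb N_0$ and $l<m\le l+1$, a map has *smoothness* $m$ when it is $l$ times Fréchet differentiable and its $l$-th derivative is Hölder continuous of order $m-l$ on bounded sets.

Newton's method for an equation $T(x)=y$ converges quadratically near a regular solution when $T'$ is Lipschitz continuous. Criteria which use only data around the initial point go back to Kantorovich [1], and Wang [2] unified them with Smale's point estimates. Dembo, Eisenstat and Steihaug [3] allowed a residual in each linear equation. Shen and Li [4] obtained a Smale-type theorem when this residual is of second order.

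For a nondifferentiable operator, the classical approach writes $T=F+G$ with $F$ smooth and $G$ Lipschitz, and leaves $G$ out of the linearization [5,6]. Singh [7] proposed an inexact method of this kind for a continuous $G$ and analyzed it when $G$ has a small Lipschitz constant $K$. Error bounds of the form $\theta^{2^n}$ are stated in [7, Theorem 4.6] and applied to a Fredholm integral equation. These bounds cannot hold in that generality. Indeed, for $F(x)=x-1$ and $G(x)=K|x|$ on $\mathbb R$, with $0<K<1$ and $x_0=0$, the exact iteration gives $|x_{n+1}-x_n|=K^n$.

Methods that do converge faster rely on more structure. Divided differences of $G$ are used in [8,9], where an order above one requires their Lipschitz or Hölder continuity. Generalized derivatives are used in [10–12], under semismoothness assumptions. None of these conditions holds for a general continuous nonlinearity.

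We ask whether the goal of [7], quadratic convergence with a term that is only continuous, can be reached for integral equations. We consider

$$T(x):=x+G(x)=y,\qquad G(x)(s)=\int_\Omega\kappa(s,t,x(t))\,d\nu(t),\tag{1}$$

and the following method of Steffensen type.

**Algorithm 1.1** (Inexact Newton-like method)**.** For $x,v\in X$ and $h>0$, put

$$(A(x,h)v)(s)=v(s)+\int_\Omega\frac{\kappa(s,t,x(t)+h)-\kappa(s,t,x(t))}{h}\,v(t)\,d\nu(t).$$

Given $x_n$, let $f_n=T(x_n)-y$. Stop if $f_n=0$. Otherwise set $h_n=\|f_n\|_\infty$, $A_n=A(x_n,h_n)$ and

$$\begin{cases}x_{n+1}=x_n+v_n,\\ A_nv_n=-f_n+r_n.\end{cases}\tag{2}$$

A sequence that stops is continued as a constant sequence. The residuals are subject to

$$r_n\in E,\qquad \|r_n\|_E\le\eta\|f_n\|_E^2\quad\text{for each } n\in\mathbb N_0,\tag{3}$$

where $\eta\ge0$ and $E\subset X$ is a space of Hölder type defined in Section 2. The affine space $y+E$ contains every point $y-G(z)$ with $z\in X$, and hence every solution of (1).

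Our main results are the following.

1. Let $\kappa$ be any continuous kernel. For almost every $y\in X$ in the sense of prevalence [13], each bounded set contains finitely many solutions. Near each solution $x^*$, the exact algorithm preceded by one Picard step satisfies $\|x_n-x^*\|_\infty\le C2^{-2^n}$ (Corollary 4.4). Theorem 4.3 gives the inexact version under condition (C1) below, which also admits bounded measurable nonlinearities.
2. Assume (C1) and the Hölder condition (C2) with exponent $\alpha\in[0,1]$. For $k\ge2$ there is a $k$-parameter family of perturbations such that, for every $y$ and almost every parameter, the restricted operator has every smoothness below $\alpha+(k-1)/2$ (Theorem 4.2).
3. For a suitable kernel, no $k$-parameter linear family gives a larger exponent (Theorem 4.5).

Smoothing by composition with an oscillating function is a known phenomenon. It belongs to the theory of occupation densities [14] and of regularization by noise for differential equations [15–17]. The closest work is that of Galeati and Gubinelli [18]. They proved that a prevalent continuous perturbation restores uniqueness and a smooth flow for initial value problems with irregular drift, using fractional Brownian motion and Young integration. Here the perturbation has finitely many parameters, the kernel may have an arbitrary modulus of continuity in $(s,t)$, and the equation need not be of Volterra type. We average over the parameters by Kaufman's Fourier method for projections [19]. The number $(k-1)/2$ is familiar from that theory [20].

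Section 2 contains the assumptions and some standard tools. Section 3 gives the semilocal analysis under a condition on $y$. In Section 4 we show that this condition holds almost everywhere, prove the sharpness result and return to the integral equation of [7].

## 2. Preliminaries

Fix $R>0$. Let $Z$ be the space of bounded Borel functions on $\mathbb R$ that vanish outside $[-R,R]$, with the supremum norm, and let $W$ be the Bochner space $L^2(\nu;Z)$. The kernel is a Borel function, and we write $\kappa_s=\kappa(s,\cdot,\cdot)$. We use two conditions:

(C1) $s\mapsto\kappa_s$ is a continuous map from $\Omega$ to $W$;

(C2) $|\kappa(s,t,u)-\kappa(s,t,u')|\le H(s,t)|u-u'|^\alpha$, where $0\le\alpha\le1$ and $\sup_s\|H(s,\cdot)\|_{L^2(\nu)}<\infty$.

For $\alpha=0$, condition (C2) follows from (C1). Every continuous kernel satisfies (C1) after a cutoff in $u$, which does not affect (1) on a prescribed bounded set. Condition (C1) also holds for $a(s,t)g(u)$ if $g\in Z$ and $s\mapsto a(s,\cdot)$ is continuous into $L^2(\nu)$.

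Assume (C1). The metric $d(s,s')=d_0(s,s')+\|\kappa_s-\kappa_{s'}\|_W$ induces the topology of $\Omega$. Let $[z]$ be the Lipschitz constant of $z$ with respect to $d$, and let $\Lambda$ be the space of $d$-Lipschitz functions with norm $\|z\|_\infty+[z]$. Put

$$\|z\|_E=\max\Big\{\|z\|_\infty,\ \sup_{s\ne s'}|z(s)-z(s')|\log\Big(e+\frac1{d(s,s')}\Big)\Big\}.$$

We define $E$ as the closure of $\Lambda$ in the Banach space of functions for which this norm is finite. Note that $\|1\|_E=1$.

**Lemma 2.1.** *Assume (C1). For $z\in\Lambda$ and $\delta>0$,*

$$\|z\|_E\le(2\|z\|_\infty+\delta[z])\log(e+1/\delta).\tag{4}$$

*Bounded subsets of $\Lambda$ are relatively compact in $E$, and $E$ is separable. The set $G(X)$ is bounded in $\Lambda$, and $A(x,h)-I$ maps $X$ boundedly into $\Lambda$.*

**Proof.** For (4), treat $d(s,s')\ge\delta$ and $d(s,s')<\delta$ separately, using that $a\mapsto a\log(e+1/a)$ is increasing. The Arzelà–Ascoli theorem and (4) give the compactness, and separability follows. The last assertions follow from $\sup_s\|\kappa_s\|_W<\infty$ and $\|\kappa_s-\kappa_{s'}\|_W\le d(s,s')$. □

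**Lemma 2.2.** *Assume (C1). There are finite Borel partitions $\mathcal P_j$, $j\ge1$, of $\Omega$ up to null sets, with cells of positive measure, such that*

$$\sup_s\|\kappa_s-\Pi_j\kappa_s\|_W\le C2^{-j^2},\qquad \operatorname{osc}_Iz\le C2^{-j^2}\|z\|_E\tag{5}$$

*for all $z\in E$ and $I\in\mathcal P_j$. Here $\Pi_j$ averages in $t$ over the cells of $\mathcal P_j$.*

**Proof.** The averaging operators are contractions on $W$. As the mesh tends to zero, they converge to the identity on the dense subspace $C(\Omega;Z)$. Hence they converge uniformly on the compact set $\{\kappa_s:s\in\Omega\}$. The second inequality holds for a sufficiently small mesh by the definition of $\|\cdot\|_E$. □

We fix such partitions from now on.

**Definition 2.3** ([13])**.** A Borel set $\mathcal N\subset X$ is *shy* if there is an $X$-valued random variable $\zeta$ such that $\mathbb P(y+\zeta\in\mathcal N)=0$ for every $y\in X$. A property holds for *almost every* $y\in X$ if it holds outside a shy set.

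Countable unions of shy sets are shy, and their complements are dense. In finite dimensions, shy means Lebesgue null [13].

The next lemma is a standard measure-theoretic form of the Sard–Smale theorem [21].

**Lemma 2.4.** *Let $E$ be a separable Banach space. There is an $E$-valued random variable $w$ with the following property. If $\Psi:E\to E$ is $C^1$ and $\Psi'(v)-I$ is compact for all $v$, then almost surely $\Psi'(v)$ is invertible at every solution of $\Psi(v)=w$.*

**Proof.** Choose $e_i\in E$ with dense span and $\sum\|e_i\|_E<\infty$. Let $w=\sum a_ie_i$, where the $a_i$ are independent and uniform on $[-1,1]$.

The range of $\Psi'(v)$ is closed and of finite codimension. Thus each point has an open neighborhood $U$ and an integer $N$ such that the map $(v,a)\mapsto\Psi(v)-\sum_{i\le N}a_ie_i$ has a surjective derivative of index $N$ on $U\times\mathbb R^N$. Its level set at $\sum_{i>N}a_ie_i$ is an $N$-dimensional $C^1$ manifold. The projection of this manifold to $\mathbb R^N$ is critical exactly where $\Psi'(v)$ is not invertible.

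By the theorems of Sard and Fubini, almost surely no critical solution lies in $U$. The exceptional set here is analytic, and hence measurable. Countably many sets $U$ cover $E$. □

**Lemma 2.5.** *Let $w_0,\dots,w_N\in L^1(\mathbb R)$ and let $\epsilon_i$ be independent uniform signs. With probability at least an absolute constant $c_1>0$,*

$$\Big\|w_0+\sum_{i\ge1}\epsilon_iw_i\Big\|_1\ge\frac14\Big\|\Big(\sum_{i\ge1}w_i^2\Big)^{1/2}\Big\|_1.$$

**Proof.** Put $V=\sum\epsilon_iw_i$. The inequalities of Khintchine and Kahane [22, Chapter 4] give $\mathbb E\|V\|_1\ge\frac12\|(\sum w_i^2)^{1/2}\|_1$ and $\mathbb E\|V\|_1^2\le C(\mathbb E\|V\|_1)^2$. By the Paley–Zygmund inequality, $\|V\|_1\ge\frac12\mathbb E\|V\|_1$ with probability bounded below. Finally, $V$ is symmetric and $\max_\pm\|w_0\pm V\|_1\ge\|V\|_1$. □

## 3. Semilocal convergence analysis of Algorithm 1.1 for diffuse right-hand sides

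We replace differentiability of the kernel by a condition on how the values of $y$ are distributed on small cells.

**Definition 3.1.** For $j\ge1$ and $y\in X$, let $J_j=\{\xi\in\mathbb R:2^{j-1}\le|\xi|\le2^{j+1}\}$ and

$$\sigma_j(y)^2=\sum_{I\in\mathcal P_j}\frac1{\nu(I)}\int_{J_j}\Big|\int_Ie^{i\xi y(t)}\,d\nu(t)\Big|^2d\xi .$$

For $\beta>0$, we call $y$ *$\beta$-diffuse* if $S_\beta(y):=\sup_j2^{j\beta}\sigma_j(y)<\infty$.

Each $\sigma_j$ is continuous on $X$, so $S_\beta$ is lower semicontinuous.

**Lemma 3.2.** *Assume (C1) and let $y$ be $\beta$-diffuse. For every $w\in E$,*

$$S_\beta(y+w)\le S_\beta(y)+C\|w\|_E,\tag{6}$$

*and the image of $\nu$ under $y+w$ is absolutely continuous.*

**Proof.** We have

$$\Big|\int_Ie^{i\xi(y+w)}d\nu\Big|\le\Big|\int_Ie^{i\xi y}d\nu\Big|+|\xi|\,\nu(I)\operatorname{osc}_Iw .$$

By (5), $\sigma_j(y+w)\le\sigma_j(y)+C2^{3j/2-j^2}\|w\|_E$, which proves (6). For $x=y+w$, the Cauchy–Schwarz inequality gives

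$$\int_{|\xi|\ge1}\Big|\int_\Omega e^{i\xi x}d\nu\Big|^2d\xi\le\sum_j\sigma_j(x)^2<\infty .$$

Hence the image measure has a density in $L^2(\mathbb R)$. □

Let $\chi$ be a smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define Schwartz functions by $\hat\psi_0=\chi$ and $\hat\psi_j(\xi)=\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)$ for $j\ge1$. With convolution in the variable $u$, put

$$G_j(x)(s)=\int_\Omega(\psi_j*\kappa_s)(t,x(t))\,d\nu(t).$$

We have $\|\psi_j^{(l)}\|_1\le C_l2^{jl}$. Taylor's formula, applied with $\kappa_s$ and with $\kappa_s-\kappa_{s'}$, shows that $G_j:X\to\Lambda$ is $C^\infty$, with

$$G_j^{(l)}(x)(w_1,\dots,w_l)(s)=\int_\Omega(\psi_j^{(l)}*\kappa_s)(t,x(t))\,w_1(t)\cdots w_l(t)\,d\nu(t).\tag{7}$$

As a multilinear map from $X^l$ to $\Lambda$, this derivative has norm at most $C_l2^{jl}$. At diffuse points and in directions from $E$, the bound improves.

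**Proposition 3.3.** *Assume (C1) and (C2), and let $\beta>0$.*

(a) *For every $\beta$-diffuse $x$ and all $j,l\in\mathbb N_0$,*

$$\|G_j^{(l)}(x)\|_{E^l\to E}\le C\,(1+S_\beta(x))\,(j+1)\,2^{j(l-\alpha-\beta)},\tag{8}$$

*where $C$ is independent of $j$ and $x$.*

(b) *If $y$ is $\beta$-diffuse, then $G:y+E\to E$ has smoothness $m$ for every $0<m<\alpha+\beta$. Moreover, $G^{(l)}=\sum_jG_j^{(l)}$ on $y+E$ for $0\le l<\alpha+\beta$.*

(c) *If also $\alpha+\beta>1$, then $G'(x)\in B(E)$ is compact for $x\in y+E$, and*

$$A(x,h)|_E=\int_0^1T'(x+ah)\,da\qquad(h>0).\tag{9}$$

**Proof.** (a) The case $j=0$ follows from (7). Let $j\ge1$ and $\|w_i\|_E\le1$. Denote the function in (7) by $z$, and put $w=w_1\cdots w_l$, with $w=1$ if $l=0$.

Choose $t_I\in I$ for each $I\in\mathcal P_j$. In (7), replace $\kappa_s$ by $\Pi_j\kappa_s$, and replace $w$ by $w(t_I)$ on $I$. By (5),

$$|z(s)|\le\sum_{I\in\mathcal P_j}\Big|\int_Ig_I(x(t))\,d\nu(t)\Big|+C2^{jl-j^2},\tag{10}$$

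where $g_I$ is the average of $(\psi_j^{(l)}*\kappa_s)(t,\cdot)$ over $t\in I$.

The function $g_I$ is a Schwartz function whose Fourier transform is supported in $J_j$. Fourier inversion and Plancherel's theorem give

$$\Big|\int_Ig_I(x(t))\,d\nu(t)\Big|\le\|g_I\|_2\Big(\int_{J_j}\Big|\int_Ie^{i\xi x}d\nu\Big|^2d\xi\Big)^{1/2}.$$

By the inequalities of Cauchy–Schwarz and Jensen, the sum in (10) is at most

$$\Big(\sum_I\nu(I)\|g_I\|_2^2\Big)^{1/2}\sigma_j(x)\le\|\psi_j^{(l)}*\kappa_s\|_{L^2(\nu\otimes du)}\,\sigma_j(x).$$

The function $\psi_j^{(l)}$ has integral zero. Also, $\kappa(s,t,u-a)-\kappa(s,t,u)$ vanishes for $u$ outside a set of length at most $4R$. Minkowski's inequality and (C2) therefore yield

$$\|\psi_j^{(l)}*\kappa_s\|_{L^2(\nu\otimes du)}\le C\int|\psi_j^{(l)}(a)|\,|a|^\alpha\,da\le C2^{j(l-\alpha)}.$$

Thus $\|z\|_\infty\le C(1+S_\beta(x))2^{j(l-\alpha-\beta)}$. Since $[z]\le C2^{jl}$, inequality (4) with $\delta=2^{-j(\alpha+\beta)}$ proves (8).

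(b) The partial sums $P_N=\sum_{j\le N}\psi_j=2^N\psi_0(2^N\cdot)$ form an approximate identity. For $g\in Z$, we have $P_N*g\to g$ boundedly and almost everywhere. Let $x\in y+E$ and $w\in X$. By the absolute continuity in Lemma 3.2,

$$\int(P_N*b)(t,x(t))\,w(t)\,d\nu(t)\longrightarrow\int b(t,x(t))\,w(t)\,d\nu(t)\tag{11}$$

for simple functions $b\in W$. By density, (11) holds for all $b\in W$. Taking $b=\kappa_s$ and $w=1$ gives $G(x)=\sum_jG_j(x)$ pointwise on $\Omega$.

By (6) and (8), the series of $l$-th derivatives converges uniformly on bounded subsets of $y+E$ when $l<\alpha+\beta$. We may therefore differentiate term by term. Let $l<m\le l+1$ and $m<\alpha+\beta$. On a ball of $y+E$, estimate (8) for $l$ and $l+1$ gives

$$\begin{aligned}\|G_j^{(l)}(x)-G_j^{(l)}(x')\|&\le C(j+1)2^{j(l-\alpha-\beta)}\min\{1,2^j\|x-x'\|_E\}\\&\le C(j+1)2^{j(m-\alpha-\beta)}\|x-x'\|_E^{m-l}.\end{aligned}$$

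Summation over $j$ proves (b).

(c) Each $G_j'(x)$ is compact on $E$ by Lemma 2.1, so their norm-convergent sum is compact. For $w\in E$, the fundamental theorem of calculus gives

$$\int_0^1(G_j'(x+ah)w)(s)\,da=\int\frac{(\psi_j*\kappa_s)(t,x(t)+h)-(\psi_j*\kappa_s)(t,x(t))}{h}\,w(t)\,d\nu(t).$$

Sum over $j$ and apply (11) to $x$ and to $x+h$. This proves (9). □

**Theorem 3.4.** *Assume (C1) and (C2). Let $y$ be $\beta$-diffuse, and let $1<p\le2$ with $p<\alpha+\beta$. Let $x_0\in y+E$ and write $\varepsilon_n=\|f_n\|_E$. Suppose that $0<\varepsilon_0\le1$ and that $A_0$ is invertible on $E$, with $\|A_0^{-1}\|_{B(E)}\le b$ for some $b\ge1$. Let $L>0$ be a constant, which exists by Proposition 3.3, such that*

$$\|T'(x)-T'(x')\|_{B(E)}\le L\|x-x'\|_E^{p-1}$$

*on the closed ball of $y+E$ with center $x_0$ and radius $7b\varepsilon_0$. Assume that*

$$\theta:=(12Lb^2+\eta)\,\varepsilon_0^{p-1}\le\tfrac12.\tag{12}$$

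*Then Algorithm 1.1 with control (3) is well defined and converges to a solution $x^*$ of (1). Moreover, for $n\in\mathbb N_0$,*

$$\varepsilon_{n+1}\le(12Lb^2+\eta)\,\varepsilon_n^p,\qquad\|x_n-x^*\|_E\le6b\,\theta^{(p^n-1)/(p-1)}\varepsilon_0.\tag{13}$$

**Proof.** Put $\gamma=12Lb^2+\eta$. Suppose that $\|v_i\|_E\le3b\varepsilon_i$ and $\varepsilon_{i+1}\le\varepsilon_i/2$ for all $i<n$, and that $f_n\ne0$. Then $\|x_n-x_0\|_E\le6b\varepsilon_0$ and $h_n\le\varepsilon_n\le\varepsilon_0$. By (9) and (12),

$$b\,\|A_n-A_0\|_{B(E)}\le bL(7b\varepsilon_0)^{p-1}\le\tfrac12 .$$

Hence $A_n$ is invertible on $E$ and $\|A_n^{-1}\|_{B(E)}\le2b$. Since $A_n-I$ maps $X$ into $E$, the linear equation in (2) has exactly one solution in $X$, and it lies in $E$. As $\eta\varepsilon_n\le\frac12$, we get $\|v_n\|_E\le3b\varepsilon_n$.

From (2) and (9),

$$f_{n+1}=\int_0^1\big(T'(x_n+av_n)-T'(x_n+ah_n)\big)v_n\,da+r_n .$$

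All points in this formula lie in the stated ball. Therefore

$$\varepsilon_{n+1}\le L(4b\varepsilon_n)^{p-1}\,3b\varepsilon_n+\eta\varepsilon_n^2\le\gamma\varepsilon_n^p\le\varepsilon_n/2,$$

which completes the induction.

It follows that $\gamma\varepsilon_n^{p-1}\le\theta^{p^n}$, and so $\varepsilon_n\le\theta^{(p^n-1)/(p-1)}\varepsilon_0$. Finally, $\sum_{i\ge n}\|v_i\|_E\le6b\varepsilon_n$. Thus the iterates converge in $y+E$, their limit solves (1), and (13) holds. □

When $T$ is differentiable on $y+E$, we call a solution $x^*$ *nondegenerate* if $T'(x^*)$ is invertible on $E$.

**Corollary 3.5.** *Let $\kappa$, $y$ and $p$ be as in Theorem 3.4, let $\eta\ge0$, and let $x^*$ be a nondegenerate solution. There are $\delta,C>0$ with the following property. Suppose that either*

(i) *$x_0\in y+E$ and $\|x_0-x^*\|_E\le\delta$, or*

(ii) *$x_0=y-G(z)$ for some $z\in X$, and $\|x_0-x^*\|_\infty\le\delta$.*

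*Then Algorithm 1.1 with control (3) converges to $x^*$, and*

$$\|x_{n+1}-x^*\|_E\le C\|x_n-x^*\|_E^p,\qquad\|x_n-x^*\|_\infty\le C2^{-p^n}.$$

**Proof.** Near $x^*$ in $y+E$, the quantities $\|T(x)-y\|_E$ and $\|x-x^*\|_E$ are comparable. We may assume $x_0\ne x^*$. As $x_0\to x^*$ in $y+E$, we have $\varepsilon_0\to0$ and, by (9), $A_0\to T'(x^*)$. Thus Theorem 3.4 applies with fixed $b$ and $L$. The iterates stay within $6b\varepsilon_0$ of $x_0$, so their limit is $x^*$. Both estimates now follow from (13).

In case (ii), $x_0-x^*=G(x^*)-G(z)$ lies in a fixed bounded subset of $\Lambda$. Inequality (4) reduces this case to (i). □

**Remark 3.6.** In this setting, a solution is nondegenerate whenever $\|x-x^*\|_\infty\le C\|T(x)-y\|_\infty$ for $x$ near $x^*$. Indeed, $T'(x^*)v=0$ gives $\|T(x^*+av)-y\|_\infty=o(a)$. Hence $v=0$, and the Fredholm alternative applies. The error bound holds, for example, if $I-A^{-1}T$ is a contraction near $x^*$ for some invertible $A\in B(X)$.

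## 4. Convergence analysis of Algorithm 1.1 for almost every right-hand side

For $\phi\in C(\Omega;\mathbb R^k)$ and $\tau\in\mathbb R^k$, write $y_\tau=y+\tau\cdot\phi$.

**Lemma 4.1.** *Let $k\ge2$. There is $\phi\in C(\Omega;\mathbb R^k)$, depending only on $k$, $\nu$ and the partitions $\mathcal P_j$, such that for a standard Gaussian vector $\tau$,*

$$\sup_{y\in X}\mathbb E\,S_\beta(y_\tau)^2<\infty\quad\text{whenever }0<\beta<(k-1)/2.$$

**Proof.** Step I. Construction of $\phi$.

Put $\delta_j=2^{-jk}\min_{I\in\mathcal P_j}\nu(I)$. Since $\nu$ is nonatomic and regular, for each $j$ there are finitely many disjoint compact sets $K_{j,i}$ with

$$\nu(K_{j,i})\le\delta_j,\qquad\nu\Big(\Omega\setminus\bigcup_iK_{j,i}\Big)\le\delta_j.$$

Choose continuous functions $e_{j,i}:\Omega\to[0,1]$ that equal $1$ on $K_{j,i}$ and have disjoint supports for fixed $j$. Let the vectors $\zeta_{j,i}$ be independent and uniform on $[0,1]^k$. The series

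$$\phi=\sum_{j\ge1}j^{-2}\sum_i\zeta_{j,i}\,e_{j,i}$$

converges uniformly. Consider

$$\Gamma_j=\sum_{I\in\mathcal P_j}\frac1{\nu(I)}\int_I\int_I\exp\big(-4^j|\phi(t)-\phi(t')|^2/8\big)\,d\nu(t)\,d\nu(t').$$

Let $t\in K_{j,i}$ and $t'\in K_{j,i'}$ with $i\ne i'$. Then $\phi(t)-\phi(t')$ is the sum of $j^{-2}\zeta_{j,i}$ and an independent vector, so its density is at most $j^{2k}$. The integrand therefore has expectation at most $Cj^{2k}2^{-jk}$.

The remaining pairs $(t,t')$ have measure at most $3\delta_j$ and contribute at most $3\cdot2^{-jk}$. Hence $\sum_jj^{-2k-2}2^{jk}\Gamma_j$ has finite expectation. We fix a realization for which this sum is finite. Then

$$\Gamma_j\le Cj^{2k+2}2^{-jk}.\tag{14}$$

Step II. Averaging over $\tau$.

For every $y\in X$,

$$\mathbb E\Big|\int_Ie^{i\xi y_\tau}d\nu\Big|^2=\int_I\int_Ie^{i\xi(y(t)-y(t'))}\,e^{-\xi^2|\phi(t)-\phi(t')|^2/2}\,d\nu(t)\,d\nu(t').$$

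The first factor has modulus one. The set $J_j$ has length $3\cdot2^j$, and $\xi^2\ge4^{j-1}$ on it. Thus $\mathbb E\,\sigma_j(y_\tau)^2\le3\cdot2^j\Gamma_j$. By (14),

$$\mathbb E\,S_\beta(y_\tau)^2\le C\sum_jj^{2k+2}2^{j(2\beta+1-k)}<\infty .\qquad\square$$

**Theorem 4.2.** *Assume (C1) and (C2), and let $k\ge2$. There is $\phi\in C(\Omega;\mathbb R^k)$ such that the following hold for every $y\in X$ and Lebesgue almost every $\tau\in\mathbb R^k$.*

(a) *The map $G:y_\tau+E\to E$ has smoothness $m$ for every $0<m<\alpha+(k-1)/2$.*

(b) *Theorem 3.4 and Corollary 3.5 apply to $T(x)=y_\tau$ for every $p\in(1,2]$ with $p<\alpha+(k-1)/2$.*

*In particular, Algorithm 1.1 with control (3) converges locally and Q-quadratically in $y_\tau+E$ to each nondegenerate solution if $k=6$, or if $k=4$ and $\alpha=1$.*

**Proof.** Apply Lemma 4.1 along a sequence of exponents $\beta$ increasing to $(k-1)/2$, and use Proposition 3.3. Gaussian and Lebesgue measure have the same null sets. □

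We next remove the nondegeneracy assumption.

**Theorem 4.3.** *Assume (C1). For almost every $y\in X$, the following hold.*

(a) *The map $G:y+E\to E$ is $C^\infty$.*

(b) *Equation (1) has a finite, odd number of solutions in $X$, and all of them are nondegenerate.*

(c) *The conclusion of Corollary 3.5 holds with $p=2$ at every solution.*

**Proof.** We use (C2) with $\alpha=0$. For $\beta\in\mathbb N$, the Borel set $\{S_\beta=\infty\}$ is shy by Lemma 4.1 with $k>2\beta+1$. Outside the union of these sets, Proposition 3.3 gives (a).

For $M\in\mathbb N$, let $\mathcal N_M$ be the set of $y$ such that $S_2(y)\le M$ and (1) has a degenerate solution.

Step I. The set $\mathcal N_M$ is closed.

Let $y_n\in\mathcal N_M$ converge to $y$, and let $z_n$ be corresponding degenerate solutions. Then $S_2(y)\le M$. By Lemma 2.1, a subsequence of $z_n-y_n=-G(z_n)$ converges in $E$. Along it, $z_n$ converges in $X$ to some $z\in y+E$.

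By (6), the numbers $S_2(z_n)$ are bounded. By (8), the series for $G(z_n)$ and $G'(z_n)$ therefore converge uniformly in $n$. Their terms are continuous on $X$. Hence $G(z_n)\to G(z)$ in $E$ and $G'(z_n)\to G'(z)$ in $B(E)$. So $T(z)=y$, and $T'(z)$ is not invertible.

Step II. The set $\mathcal N_M$ is shy.

Take $\phi$ and $\tau$ from Lemma 4.1 with $k=6$, and take an independent $w$ from Lemma 2.4. Fix $y\in X$. Almost surely $y_\tau$ is $2$-diffuse. For such $\tau$, the map $\Psi(v)=v+G(y_\tau+v)$ satisfies the assumptions of Lemma 2.4.

The solutions of $T(x)=y_\tau+w$ are exactly the points $x=y_\tau+v$ with $\Psi(v)=w$, and $T'(x)=\Psi'(v)$. Thus $y+\tau\cdot\phi+w\notin\mathcal N_M$ almost surely.

Step III. Counting the solutions.

Let $y$ lie outside all the shy sets above. Every solution is nondegenerate, and hence isolated in $y+E$. The solution set is compact by Lemma 2.1, so it is finite.

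The map $v\mapsto G(y+v)$ is continuous and has relatively compact range in $E$. Thus $v\mapsto v+G(y+v)$ has Leray–Schauder degree one on a large ball. Each nondegenerate zero has index $\pm1$ [23], so the number of zeros is odd. This proves (b), and (c) follows from Corollary 3.5. □

For continuous kernels the result can be stated without the space $E$ and without a support condition.

**Corollary 4.4.** *Let $\kappa:\Omega\times\Omega\times\mathbb R\to\mathbb R$ be continuous. For almost every $y\in X$, each bounded subset of $X$ contains finitely many solutions of (1). For each solution $x^*$ there are $\delta,C>0$ such that, if $\|z-x^*\|_\infty\le\delta$, then Algorithm 1.1 with $x_0=y-G(z)$ and $r_n=0$ is well defined and*

$$\|x_n-x^*\|_\infty\le C\,2^{-2^n},\qquad n\in\mathbb N_0.$$

**Proof.** Apply Theorem 4.3 to the kernels $\chi(u/N)\kappa(s,t,u)$, $N\in\mathbb N$, and remove the union of the exceptional sets. The $N$-th equation agrees with (1) on $\|x\|_\infty\le N$. This gives the finiteness.

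Given $x^*$, take $N>\|x^*\|_\infty+1$. Since $G$ is continuous on $X$, we have $x_0\to x^*$ as $z\to x^*$. Hence Corollary 3.5(ii) applies to the $N$-th equation. For small $\delta$, the points $z$, $x_n$ and $x_n+h_n$ all stay within distance one of $x^*$, so the cutoff does not alter the iteration. □

We now show that the exponent in Theorem 4.2(a) is sharp. The obstruction already appears in the direction of the constant functions, so it does not come from the particular norm of $E$.

**Theorem 4.5.** *Let $\Omega=[0,1]$ with Lebesgue measure, and let $0\le\alpha\le1$. There is a continuous kernel satisfying (C1) and (C2) with the following property. For every $k\ge1$ and every $\phi\in C(\Omega;\mathbb R^k)$, there are $y\in X$ and a set of $\tau$ of positive measure for which the curve*

$$\mathbb R\ni c\mapsto G(y_\tau+c)\in X$$

*does not have smoothness $m$ for any $m>\alpha+(k-1)/2$.*

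**Proof.** Step I. The kernel.

Let $\omega(a)=a^\alpha$ if $\alpha>0$, and $\omega(a)=1/\log(e+1/a)$ if $\alpha=0$. Then $\omega$ is increasing and $\omega(a)/a$ is nonincreasing. Let $\mathcal G$ be the set of functions that vanish outside $[-4,4]$ and satisfy $|g(u)-g(u')|\le\omega(|u-u'|)$. It is convex and compact in the supremum norm.

Map the Cantor set continuously onto $\mathcal G$ and extend affinely across the gaps. This gives a continuous surjection $s\mapsto g_s$ from $[0,1]$ to $\mathcal G$. Put $\kappa(s,t,u)=g_s(u)$.

Step II. A lower bound for finite differences.

Put $q=k+1$. Let $\rho$ be a smooth even probability density supported in $[-\frac14,\frac14]$, and let $\rho_h=h^{-1}\rho(\cdot/h)$. Write $\Delta_hg=g(\cdot-h)-g$. For bounded measurable $x$, define

$$\pi_x(u)=\int_0^1\rho_h(u-x(t))\,dt,\qquad D_h(x)=\|\Delta_h^q\pi_x\|_1 .$$

Suppose that $x\in X$, $\|x\|_\infty\le2$ and $(q+1)h\le1$. The function $g=\rho_h*\operatorname{sign}(\Delta_h^q\pi_x)$ vanishes outside $[-4,4]$ and satisfies

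$$|g(u)-g(u')|\le C\min\{1,|u-u'|/h\}.$$

Hence $C^{-1}\omega(h)g\in\mathcal G$. Evaluating at the corresponding $s$ gives

$$\Big\|\sum_{l=0}^q(-1)^{q-l}\binom ql G(x+lh)\Big\|_\infty\ge C^{-1}\omega(h)D_h(x).\tag{15}$$

If $c\mapsto G(x+c)$ has smoothness $m\le q$, the left side is $O(h^m)$.

Put $\lambda(h)=h^{(k-1)/2}/\log(1/h)$. After rescaling, assume $|\phi|\le1$, and let $\tau$ be uniform on the unit ball. Since $q>\alpha+(k-1)/2$, it suffices to find $y$ with $\|y\|_\infty\le1$ such that, with positive probability, $D_h(y_\tau)\ge\lambda(h)$ for arbitrarily small $h$.

Step III. Construction at one scale.

We claim that for every Lipschitz $f:\mathbb R^k\to\mathbb R$ and all sufficiently small $h$, there is a Lipschitz $f^+$ with $|f^+-f|\le h$ and

$$\mathbb P\big(D_h(f^+\circ\phi+\tau\cdot\phi)\ge2\lambda(h)\big)\ge c_1/2.\tag{16}$$

Let $\mu$ be the image of Lebesgue measure under $\phi$, and put $f_\tau(v)=f(v)+\tau\cdot v$. Choose a cubical grid of side $c_fh$ with $\mu$-null faces. Here $c_f>0$ is independent of $h$ and so small that $f_\tau$ oscillates by at most $h/4$ on each cube when $|\tau|\le1$. Let $Q_i$ be the cubes meeting the closed unit ball, with centers $z_i$ and masses $\mu_i$. Define

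$$p_i(u)=\int_{Q_i}\rho_h(u-f_\tau(v))\,d\mu(v).$$

This function has integral $\mu_i$ and is supported within $h/2$ of $f_\tau(z_i)$.

With independent uniform signs $\epsilon_i$, put

$$\tilde f=f+h\sum_i\frac{1+\epsilon_i}2\,1_{Q_i},\qquad x=\tilde f\circ\phi+\tau\cdot\phi .$$

Then $\Delta_h^q\pi_x=w_0+\sum_i\epsilon_iw_i$, where $w_0$ does not depend on the signs and $w_i=\frac12\Delta_h^{q+1}p_i$. The translates of $p_i$ in $w_i$ do not overlap, so $\|w_i\|_1=2^q\mu_i\ge4\mu_i$.

Let $n_i$ be the number of indices $l$ with $|f_\tau(z_l)-f_\tau(z_i)|\le(q+2)h$. Wherever $w_i\ne0$, at most $n_i$ of the functions $w_l$, $l\ge1$, are nonzero. The inequalities of Cauchy–Schwarz and Jensen give

$$\frac14\Big\|\Big(\sum_{i\ge1}w_i^2\Big)^{1/2}\Big\|_1\ge\sum_i\mu_in_i^{-1/2}\ge\Big(\sum_i\mu_in_i\Big)^{-1/2}.\tag{17}$$

An index $l\ne i$ is counted in $n_i$ only when $\tau$ lies in a slab of width $Ch/|z_l-z_i|$. Summing over the grid gives $\mathbb E\,n_i\le C_fh^{1-k}\log(1/h)$. By Markov's inequality, for small $h$ the right side of (17) is at least $3\lambda(h)$ with probability at least $\frac12$. By Lemma 2.5 and Fubini's theorem, we can fix the signs so that $\mathbb P(D_h(x)\ge3\lambda(h))\ge c_1/2$.

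Now replace each $1_{Q_i}$ by a Lipschitz function between $0$ and $1_{Q_i}$. Since the faces are $\mu$-null, this can be done by changing $\tilde f$ on a set of $\mu$-measure at most $2^{-q-1}\lambda(h)$. Then $D_h$ changes by at most $\lambda(h)$ for every $\tau$. This proves (16).

Step IV. Iteration.

Start with $f^{(0)}=0$, and obtain $f^{(n)}$ from $f^{(n-1)}$ by Step III at a scale $h^{(n)}$. We have

$$|D_h(x)-D_h(x')|\le C\|x-x'\|_\infty/h .$$

Choose the scales so rapidly decreasing that $\sum_nh^{(n)}\le1$ and $C\sum_{l>n}h^{(l)}\le h^{(n)}\lambda(h^{(n)})$ for all $n$. Then $y=\lim_nf^{(n)}\circ\phi$ is continuous and $\|y\|_\infty\le1$.

Each event $D_{h^{(n)}}(y_\tau)\ge\lambda(h^{(n)})$ has probability at least $c_1/2$. Infinitely many of them therefore occur with probability at least $c_1/2$, as required in Step II. □

**Remark 4.6.** The exceptional set in Theorem 4.3 can contain any prescribed compact set $\mathcal Y\subset X$. Map the Cantor set onto $\mathcal Y\times[0,1]$, project to $\mathcal Y$ and extend affinely across the gaps. The resulting curve $P:[0,1]\to X$ passes through each point of $\mathcal Y$ uncountably often. Take a continuous, compactly supported kernel with $\kappa(s,t,u)=P(u)(s)-u$ for $0\le u\le1$. Then $T(c)=P(c)$ for constants $c\in[0,1]$, so each $y\in\mathcal Y$ has uncountably many solutions.

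Every Borel probability measure on $X$ gives positive mass to some compact set. Hence no single measure can replace prevalence for all kernels. The same construction, with $\Omega$ a point and $\mathcal Y$ an interval, shows that the absence of atoms cannot be dropped.

**Remark 4.7.** Let $\kappa(s,t,u)=a(s,t)g(u)$. Replacing $g$ by another nonzero bounded Borel function with compact support changes the norm of $E$ to an equivalent one, and changes only the constants in (5). The function $\phi$ and the exceptional parameters in Theorem 4.2 can therefore be chosen independently of $g$.

**Example 4.8.** Let $c=1/(12\pi)$ and consider the Fredholm integral equation

$$x(s)+c|x(s)|-\frac{\cos\pi s}{12}\int_0^1\sin(\pi t)\,g(x(t))\,dt=y(s).$$

The equation solved in [7, Example 4.14] has $g(x)=x^2$ and $y(s)=\frac14\sin\pi s$. The substitution $z=x+c|x|$ has inverse $\ell(z)=(z-c|z|)/(1-c^2)$. It gives an equation of the form (1) for $z$, with

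$$\kappa(s,t,u)=-\tfrac1{12}\cos(\pi s)\sin(\pi t)\,g(\ell(u)).$$

If $g$ has Lipschitz constant at most one, then $G$ has Lipschitz constant at most $1/(6\pi(1-c))<1$. The solution is unique and satisfies the error bound in Remark 3.6. Apply Theorem 4.2 and Remark 4.7 to cutoffs of the kernel. There are four functions $\phi_i$ such that, for every $y$ and almost every $\tau\in\mathbb R^4$, the exact algorithm for $z$ with right-hand side $y_\tau$ converges locally and quadratically in $y_\tau+E$, for all such $g$.

If $g$ is only continuous, for instance $g(x)=\sum_{j\ge1}j^{-2}\cos(2^jx)$, the Lipschitz hypothesis of [7] is unavailable. Corollary 4.4 still gives local quadratic convergence to every solution for almost every $y$.

## 5. Conclusions

For Urysohn equations over a nonatomic measure, continuity of the kernel is enough for local quadratic convergence at almost every right-hand side. Under (C1) and (C2), a suitable family of $k\ge2$ perturbations gains any amount of smoothness below $(k-1)/2$, and in general no more than $(k-1)/2$.

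The results concern the iteration in function space with exact integrals. The perturbing functions are highly oscillatory, the constants are not explicit, and a prescribed right-hand side may be exceptional. Theorem 4.5 limits the smoothness of the operator and does not give a lower bound for all algorithms. The endpoint $m=\alpha+(k-1)/2$ remains open.

## References

[1] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

[2] X.H. Wang, Convergence of Newton's method and inverse function theorem in Banach space, Math. Comput. 68 (1999) 169–186.

[3] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[4] W. Shen, C. Li, Smale's α-theory for inexact Newton methods under the γ-condition, J. Math. Anal. Appl. 369 (2010) 29–42.

[5] P.P. Zabrejko, D.F. Nguen, The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates, Numer. Funct. Anal. Optim. 9 (1987) 671–684.

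[6] X. Chen, T. Yamamoto, Convergence domains of certain iterative methods for solving nonlinear equations, Numer. Funct. Anal. Optim. 10 (1989) 37–48.

[7] V.K. Singh, On the convergence of inexact Newton-like methods under mild differentiability conditions, Appl. Math. Comput. 370 (2020) 124871.

[8] E. Cătinaş, On some iterative methods for solving nonlinear equations, Rev. Anal. Numér. Théor. Approx. 23 (1994) 47–53.

[9] M.A. Hernández, M.J. Rubio, The secant method for nondifferentiable operators, Appl. Math. Lett. 15 (2002) 395–399.

[10] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993) 353–367.

[11] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, SIAM J. Optim. 13 (2003) 805–841.

[12] T. Roubal, On semilocal convergence of a semismooth* Newton method, arXiv:2611.32177, 2026.

[13] B.R. Hunt, T. Sauer, J.A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992) 217–238.

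[14] D. Geman, J. Horowitz, Occupation densities, Ann. Probab. 8 (1980) 1–67.

[15] A.M. Davie, Uniqueness of solutions of stochastic differential equations, Int. Math. Res. Not. (2007) rnm124.

[16] R. Catellier, M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, Stochastic Process. Appl. 126 (2016) 2323–2366.

[17] F.A. Harang, N. Perkowski, $C^\infty$-regularization of ODEs perturbed by noise, Stoch. Dyn. 21 (2021) 2140010.

[18] L. Galeati, M. Gubinelli, Noiseless regularisation by noise, Rev. Mat. Iberoam. 38 (2022) 433–502.

[19] R. Kaufman, On Hausdorff dimension of projections, Mathematika 15 (1968) 153–155.

[20] Y. Peres, W. Schlag, Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions, Duke Math. J. 102 (2000) 193–251.

[21] S. Smale, An infinite dimensional version of Sard's theorem, Amer. J. Math. 87 (1965) 861–866.

[22] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

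[23] K. Deimling, Nonlinear Functional Analysis, Springer, Berlin, 1985.
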